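# The First Instrument: Deciding Admissibility without Assuming Exogeneity, Exclusion or Causal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

To use a variable $Z$ as an instrument, one must know that it is exogenous, that it has no direct effect on the outcome, and that the treatment causes the outcome. We show that in a large nonparametric class all three can be learned from the observed distribution. The class consists of smooth simultaneous equations with one error per equation and arbitrary dependence between the errors. A single continuous $Z$ may transform every error in an unknown monotone way, and may itself depend on the errors through an unknown exponential family. We prove that, for almost every error distribution, finitely many derivatives of the observed density determine the effect of $Z$ on each unit. This decides exogeneity. Under a rank condition on how $Z$ acts, every equation is identified. If the true system is acyclic, so are its graph and the admissibility of $Z$. We give a consistent test and an estimator with a polynomial rate. With sufficiently many candidate instruments, no error distribution has to be excluded.

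## 1 INTRODUCTION

When $X$ and its effect $Y$ have an unmeasured common cause, regression does not predict the result of an intervention on $X$. The usual remedy is an instrument. Take the additive model

$$X=f_X(Z)+U_X,\qquad Y=s(X)+f_Y(Z)+U_Y. \tag{1}$$

If $Z$ moves $X$, is independent of the errors, and has constant $f_Y$, then it is an instrument and can be used to estimate $s$. But the last two conditions are themselves causal claims.

Chu, Scheines and Spirtes (2001) asked whether data can establish them. They showed that the distribution reveals whether $f_Y=\lambda f_X+\text{const}$ for some $\lambda$, in which case they call $Z$ a *semi-instrument*. It does not reveal $\lambda$. Their test takes for granted that the model is additive, that $X$ causes $Y$, and that $Z$ is exogenous. They noted that testing exogeneity with a further instrument starts a regress, and described finding the first instrument as an open problem.

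We address that problem without the three assumptions. For two variables our model is

$$X=s_X\big(Y,\,g_X(Z,U_X)\big),\qquad Y=s_Y\big(X,\,g_Y(Z,U_Y)\big), \tag{2}$$

where all four functions are unknown, and $U_X$, $U_Y$ and $Z$ may all be dependent. We show that this one variable $Z$ typically identifies the whole system. The same holds for any number of equations.

The idea is as follows. As $Z$ changes, each unit moves along a curve and carries its errors with it, so the error density acts like a dye in a fluid. A rival model that moves the units along other curves must rebuild this density from functions that are constant in other directions. We prove that this is possible only if the log density solves one fixed algebraic partial differential equation. Once the curves are known, the structural equations follow from an eigenvector computation.

## 2 PRIOR WORK

Instrument validity has testable consequences when the treatment is discrete (Pearl 1995). When it is continuous, restrictions are needed (Gunsilius 2021). Tests of a single candidate exist for linear non-Gaussian models (Xie et al 2022, Delbianco 2026), and for models with additive confounding under completeness and nondegeneracy conditions (Guo et al 2024). These take the causal order as known. Other methods assume that most candidates are valid (Kang et al 2016).

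Changes in the error distribution can replace exclusion when the equations are linear in the endogenous variables (Rigobon 2003, Klein and Vella 2010, Rothenhäusler et al 2015, Tian and Zhi 2026). Our eigenvector step is a local form of the diagonalization used in that literature. D'Haultfœuille, Hoderlein and Sasaki (2023, 2024) relax exclusion in nonseparable models. They use a known order, an exogenous $Z$, and a point at which $Z$ does not move the treatment.

The closest models to ours are the simultaneous equations of Matzkin (2008) and Berry and Haile (2018). There, each equation has its own exogenous instrument, which enters through an additive index with the error and is excluded from the other equations. The idea that the shape of the error density helps identification is theirs. We use one variable for the entire system and assume neither exclusion nor exogeneity.

Nonlinear independent component analysis also recovers errors from an auxiliary variable. It requires errors that are conditionally independent (Hyvärinen et al 2019), or whose density is reweighted one coordinate at a time (Khemakhem et al 2020). The mixed derivative in our proof of Theorem 4 is borrowed from that work.

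Our main proof uses three classical ideas. That superpositions of functions satisfy algebraic differential equations goes back to Hilbert and to Ostrowski (1920). Removing unknown functions by differentiating along their level sets is Abel's method. Detecting algebraic dependence with derivations is standard in differential algebra (Kolchin 1973).

## 3 APPROACH

We proceed in two stages. The first finds how $Z$ moves each unit, and the second finds the equations.

### 3.1 THE MODELS

We observe $W=(W_1,\dots,W_d)$, with $d\ge2$, and a variable $Z$ that ranges over an open interval, however short. Smooth means $C^\infty$. A *model* is a system

$$W_j=s_j(W_{-j},E_j),\qquad E_j=g_j(Z,U_j),\qquad j=1,\dots,d, \tag{3}$$

that satisfies three conditions.

1. *Each $s_j$ and $g_j$ is smooth, and is an increasing diffeomorphism of $\mathbb R$ in its last argument.* We write the inverses as $E_j=r_j(W)$ and $U_j=h_j(Z,E_j)$.

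2. *The map $r=(r_1,\dots,r_d)$ is a diffeomorphism of $\mathbb R^d$.* This is automatic in the absence of feedback.

3. *For some smooth functions $\ell,\theta_m,t_m,c$, the density of $(Z,U)$ is*

$$\exp\Big\{\ell(u)+\sum_{m=1}^k\theta_m(z)\,t_m(u)+c(z)\Big\}. \tag{4}$$

We call $k$ the *rank* of the model. If $k=0$, then $Z$ is *exogenous*, that is, independent of $U$, and $e^\ell$ is proportional to an arbitrary smooth positive density. Positive rank lets $Z$ given $U$ follow an exponential family whose parameters are arbitrary smooth functions of $U$. For example, $Z=t(U)+\text{normal noise}$ has rank one.

The graph has an edge $W_i\to W_j$ if $s_j$ depends on $W_i$, and *feedback* means a directed cycle. We call $Z$ *admissible for equation $j$* if $g_j$ does not depend on $z$ and $Z$ is independent of $U_j$. When the graph is $X\to Y$, a cause of $X$ that is admissible for the equation of $Y$ is an instrument in the usual sense.

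Two models $M$ and $\tilde M$ are *equivalent* if they give $(Z,W)$ the same distribution. In each model the errors are functions of $(Z,W)$, so we can compare them directly. Throughout, $e=r(w)$ and $u=h(z,e)$.

### 3.2 THE EFFECT OF THE CANDIDATE

Define

$$a_j(z,e_j)=(\partial_z g_j)\big(z,h_j(z,e_j)\big),\qquad V(z,w)=Dr(w)^{-1}a(z,r(w)). \tag{5}$$

We call $V$ the *response field*. It is the derivative of $W$ under an intervention on $Z$, for the unit observed at $(z,w)$. Let $\Omega(z)$ be the Wronskian of $1,\theta_1,\dots,\theta_k$. It equals $1$ when $k=0$, and also in the normal example above.

**Theorem 1** *For every $d\ge2$ and $k\ge0$ there are an integer $N$ and a nonzero rational polynomial $Q[\ell]$ in the partial derivatives of $\ell$ of orders $1$ to $N$, with the following property. Let $M$ and $\tilde M$ have rank at most $k$. Suppose that at a point $(z,w)$ the model $M$ satisfies*

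$$Q[\ell](u)\ne0,\qquad \Omega(z)\ne0,\qquad V(z,w)\ne0. \tag{6}$$

*If the two densities of $(Z,W)$ agree to order $N$ at $(z,w)$, then $\tilde V(z,w)=V(z,w)$.*

All proofs are in the appendix. Note that $Q$ depends only on $d$ and $k$, and that (6) is not required of the rival $\tilde M$.

From now on we fix $k$, and all models have rank at most $k$. Call a point *regular* if (6) holds there, and call $M$ *regular* if such points are dense. The third condition in (6) is relevance. The second keeps $\ell$ from being absorbed into the sum in (4). The first holds almost always.

**Proposition 1** *Take any model in which $\Omega$ and $V$ are nonzero on dense sets. For Lebesgue almost every polynomial $P$ of degree at most $N$, adding $e^{-|u|^2}P(u)$ to $\ell$ and renormalizing gives a regular model. Regularity also has probability one under any prior on $\ell$ for which, at each point, the derivatives of orders $1$ to $N$ have a joint density.*

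The perturbation leaves the equations and the distribution of $Z$ given $U$ unchanged. If $P$ is replaced by a Gaussian process with squared exponential covariance, the second statement applies for every $N$. Our identification results then hold almost surely against rivals of every finite rank, so $k$ need not be known.

**Corollary 1** *If $M$ is regular and $\tilde M$ is equivalent to it, then $\tilde V=V$, and $\tilde U=\psi(U)$ for a diffeomorphism $\psi$. In particular, $Z$ is exogenous in $M$ if and only if it is exogenous in $\tilde M$.*

Thus exogeneity can be decided without a second instrument, and the effect of $Z$ is identified even when exogeneity fails.

### 3.3 THE STRUCTURAL EQUATIONS

Write $a_j'=\partial a_j/\partial e_j$. We say that $Z$ is *separating* if, for each pair $i\ne j$, there is a dense set of $e$ at which the function

$$z\mapsto a_i'(z,e_i)-a_j'(z,e_j)$$

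is not a linear combination of the $d$ functions $z\mapsto a_n(z,e_n)$. Roughly, $Z$ must stretch different errors differently, and not merely in step with the way it shifts them.

Each of the following conditions is sufficient.

(a) $g_j=\mu_j(z)+\sigma_j(z)u_j$, and the $2d$ functions $\sigma_j\,\partial_z(\mu_j/\sigma_j)$ and $\partial_z\log\sigma_j$ are linearly independent. One equation may instead be free of $Z$, with its two functions dropped from the list.

(b) For all $j$ but at most one, and for every interval $I$, the functions $a_j(\cdot,e_j)$ with $e_j\in I$ span more than $d+1$ dimensions.

In model (2), condition (b) can be met by the equation for $X$ alone, whatever $Z$ does to $Y$.

**Theorem 2** *Let $M$ be regular and $Z$ separating. For every equivalent model $\tilde M$ there are a permutation $\pi$ and diffeomorphisms $\varphi_l,\psi_l$ of $\mathbb R$ such that*

$$\tilde E_l=\varphi_l(E_{\pi(l)}),\qquad \tilde U_l=\psi_l(U_{\pi(l)}),\qquad l=1,\dots,d.$$

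*If $M$ has no feedback, then $\pi$ is the identity. The two models then have the same graph, the same effects of all interventions, and the same equations for which $Z$ is admissible.*

The absence of feedback need not be known, since $\tilde M$ may have cycles. If $M$ does have feedback, we recover its equations but may not know which variable each one governs. This ambiguity is already present in linear models (Lacerda et al 2008).

Given $V$, the equations can be found by the following *eigenvector algorithm*.

1. At a point $w$, find a combination $\sum_n\lambda_nV(z_n,\cdot)$ that vanishes at $w$ and whose Jacobian there has distinct eigenvalues.
2. Compute the left eigenvectors of this Jacobian. Up to scale, they are the gradients $\nabla r_j(w)$.
3. Match the gradients to the variables so that $\partial_jr_j\ne0$. The direct effect of $W_i$ on $W_j$ is $-\partial_ir_j/\partial_jr_j$.
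4. Declare $Z$ excluded from equation $j$ if $\nabla r_j\cdot V$ vanishes identically.

By (5), the Jacobian in step 1 is $Dr^{-1}\operatorname{diag}\big(\sum_n\lambda_na_j'(z_n,e_j)\big)Dr$. So step 1 succeeds exactly where the separation condition holds for all pairs. That condition can therefore be checked from $V$.

### 3.4 SEMI-INSTRUMENTS

If $Z$ only shifts the errors, it is not separating. The ambiguity that remains is linear.

**Theorem 3** *Let $M$ be regular, with $g_j=f_j(z)+u_j$ and $1,f_1,\dots,f_d$ linearly independent. In every equivalent model, $\tilde E_l=\varphi_l\big(\sum_jA_{lj}E_j\big)$ for an invertible constant matrix $A$ and diffeomorphisms $\varphi_l$. Moreover, $Z$ enters every equation of every equivalent model.*

In model (1) with $f_X$ nonconstant, linear independence fails exactly when $f_Y=\lambda f_X+\text{const}$. In that case $Y=s(X)+\lambda X+(U_Y-\lambda U_X)+\text{const}$, which excludes $Z$.

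So a regular additive model has an equivalent model that excludes $Z$ from an equation if and only if $Z$ meets the linearity criterion of Chu, Scheines and Spirtes. Their criterion remains exact when the rivals may be nonadditive, reversed, cyclic, or confounded with $Z$.

### 3.5 MANY CANDIDATES

With enough candidates we can drop regularity. Let $Z$ range over an open subset of $\mathbb R^q$, with the model otherwise unchanged. Fix $z$. For $\zeta\in\mathbb R^q$, define $a_j^\zeta(e_j)$ as in (5), using the derivative in direction $\zeta$.

**Theorem 4** *Suppose that at some $z$, for each $j$, the functions $a_j^\zeta$, $\zeta\in\mathbb R^q$, span at least $6d+2k$ dimensions on every interval. Then, whatever $\ell$ is, every equivalent model has $\tilde E_l=\varphi_l(E_{\pi(l)})$ as in Theorem 2. If $M$ has no feedback, $\pi$ is the identity.*

None of the candidates has to be valid. Since each $E_j$ is recovered, we also learn which candidates its distribution depends on.

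## 4 TESTING AND ESTIMATION

We return to a scalar $Z$. Call a class $\mathcal C$ of models *bounded* if the functions $s_j,r,r^{-1},g_j,h_j,\ell,\theta_m,t_m,c$, and each of their derivatives, are bounded on every compact set uniformly over $\mathcal C$. Such a class can be infinite-dimensional.

Given $n$ independent observations, the *admissibility testing algorithm* is as follows.

1. Compute the empirical distribution function $F_n$ of $(Z,W)$.
2. Find its supremum distance from the set of distribution functions of models in $\mathcal C$ for which $Z$ is admissible for equation $j$.
3. Accept admissibility if this distance is at most $(\log n)/\sqrt n$.

For estimation, let $\hat M$ be any model in $\mathcal C$ whose distance from $F_n$ is within $1/n$ of the infimum over $\mathcal C$.

**Theorem 5** *Let the true model belong to a bounded class $\mathcal C$. Suppose it is regular and has no feedback, and that $Z$ is separating. With probability one:*

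*(i) The algorithm answers correctly for all large $n$.*

*(ii) $\hat V-V=O(n^{-\kappa})$ at every regular point, where $\kappa>0$ depends only on $d$ and $k$. On a dense set of $e$, the map $\Phi=\hat r\circ r^{-1}$ satisfies $\partial_i\Phi_l\,\partial_j\Phi_l=O(n^{-\kappa})$ for all $l$ and all $i\ne j$.*

The last statement says that each estimated gradient $\nabla\hat r_l$ is within an angle $O(n^{-\kappa})$ of a true one.

## 5 DISCUSSION AND FUTURE WORK

### 5.1 THREE ASSUMPTIONS

The first assumption is that $Z$ enters each equation through an index with a scalar error. Some such restriction is necessary. If $s_j$ could depend freely on $Z$, successive conditional quantiles would represent any smooth positive density, in any causal order, with $Z$ exogenous.

The second is finite rank. If the distribution of $(Z,U)$ were unrestricted, we could take $\tilde U=W$ and attribute everything to confounding.

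The third is the condition $Q[\ell]\ne0$, which cannot be removed either. Let $Z$ be exogenous, $U$ standard normal, and $g$ as in condition (a). The log density of $(Z,E)$ is then quadratic in $e$. Taking $\tilde U=E$ gives an equivalent model of rank $2d$ in which $Z$ causes nothing.

There are explicit densities that satisfy the condition for every $k$. Index distinct primes $p_\gamma$ by multi-indices, and put

$$\ell(u)=-|u|^2+e^{-|u|^2}\sum_\gamma e^{-\sqrt{p_\gamma}}\,u^\gamma/\gamma!.$$

By the Lindemann–Weierstrass theorem, the Taylor coefficients of $\ell$ at $0$ are algebraically independent. Hence the analytic function $Q[\ell]$ is nonzero at $0$, and so on a dense set.

### 5.2 FUTURE WORK

We prove that $Q$, $N$ and $\kappa$ exist, but do not compute them, and $\kappa$ may be very small. The procedures of Section 4 require a nonconvex search that we have not implemented. Sharp rates and a practical estimator of $V$ are the next questions. The proofs differentiate in $z$, so a discrete candidate needs another argument.

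## Appendix

**Proof of Theorem 1.**

*Step 1: the residual.* Use the coordinates $(z,u)$ of $M$, and put $\Phi=\tilde r\circ r^{-1}$. Then

$$e_j=g_j(z,u_j),\qquad \tilde e=\Phi(e),\qquad \tilde u_j=\tilde h_j(z,\tilde e_j).$$

Let $M$ have rank $k_0\le k$. By the change of variables formula, the difference between the two log densities of $(Z,W)$ has the form

$$R=\ell(u)+\sum_{m=1}^{k_0}\theta_m(z)t_m(u)-\sum_{m=0}^{k}\tilde\theta_m(z)\tilde t_m(\tilde u)+J(e)+\sum_j\alpha_j(z,u_j)+\sum_j\beta_j(z,\tilde e_j). \tag{7}$$

Here $\tilde\theta_0=1$, $\tilde t_0=\tilde\ell$ and $J=-\log|\det D\Phi|$. The functions $\alpha_j,\beta_j$ collect the remaining Jacobians and $c-\tilde c$.

Translate $z,u,e,\tilde e,\tilde u$ so that all vanish at the given point, and move the constant term of $\ell$ into $J$. Now treat the Taylor coefficients of

$$\ell,\ \theta,\ t,\ \tilde\theta,\ \tilde t,\ J,\ \alpha,\ \beta,\ g,\ \Phi,\ \tilde h$$

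as independent indeterminates, with no constant terms in $\ell,g,\Phi,\tilde h$. Let $\mathcal A$ be the polynomial ring over $\mathbb Q$ in these indeterminates. Each Taylor coefficient of $R$ belongs to $\mathcal A$. Let $\mathcal I$ be the ideal that they generate.

Fix $i,j$, and let $D\in\mathcal A$ be the value at the origin of $\Omega\cdot\partial_ze_i\cdot\partial_z\tilde u_j$, with derivatives taken at fixed $u$.

*Claim: $\mathcal I$ contains $Q[\ell]D^\nu$ for some $\nu$ and some nonzero rational polynomial $Q$ in the coefficients of $\ell$.*

*Step 2: a formal solution.* Suppose the claim is false. The elements $Q[\ell]D^\nu$ with $Q\ne0$ and $\nu\ge0$ form a multiplicative set disjoint from $\mathcal I$. So some prime ideal $\mathfrak p\supseteq\mathcal I$ is also disjoint from it. Let $\mathbb K$ be the fraction field of $\mathcal A/\mathfrak p$, which has characteristic zero.

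We now have formal power series over $\mathbb K$ for which $R=0$, $D\neq0$, and the coefficients of $\ell$ are algebraically independent over $\mathbb Q$. Let $\mathbb F$ be the fraction field of $\mathbb K[[z,u]]$.

*Step 3: linearization.* Let $L(u)$ be any nonconstant monomial. By algebraic independence, the field generated by the coefficients of $\ell$ has a derivation $\delta$ that sends each of them to the corresponding coefficient of $L$. In characteristic zero, derivations extend to any larger field (Lang 2002, VIII.5), so $\delta$ extends to $\mathbb K$.

Apply $\delta$ to power series coefficient by coefficient. Then $\delta\ell=L$, and the product rule holds. For a list $y$ of series without constant terms, we also have

$$\delta\big(\phi(y)\big)=(\delta\phi)(y)+\sum_n(\partial_n\phi)(y)\,\delta y_n .$$

Applying $\delta$ to $R=0$ therefore gives

$$L(u)+\sum_{m=1}^{k_0}\theta_m(z)\,(\delta t_m)(u)+\sum_b C_b\,\phi_b(y^b)=0. \tag{8}$$

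The last sum is finite. Each $\phi_b$ is $\delta$ applied to a component of $\theta,\tilde\theta,\tilde t,J,\alpha,\beta,g,\Phi$ or $\tilde h$. Each $y^b$ is one of the lists

$$e,\qquad \tilde u,\qquad (z,u_n),\qquad (z,\tilde e_n),$$

where a function of $z$ alone counts as a function of $(z,u_1)$. The coefficients $C_b\in\mathbb F$ and the lists $y^b$ do not depend on $\delta$.

*Step 4: directions.* For each of these lists $y$, there is a vector field

$$v=v^0\partial_z+\sum_nv^n\partial_{u_n}$$

with coefficients in $\mathbb F$ such that $vy=0$ and $(v^1,\dots,v^d)\ne0$.

For $y=e$ or $y=\tilde u$, the condition $vy=0$ consists of $d$ linear equations in $d+1$ unknowns, so it has a nonzero solution. That solution is not a multiple of $\partial_z$, since $D\ne0$ gives $\partial_zy\ne0$. For the other lists, take $v^0=0$ and solve one linear equation in $d\ge2$ unknowns.

*Step 5: elimination.* We build a linear differential operator $T$ over $\mathbb F$, independent of $\delta$, that annihilates every term of (8) after $L$.

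Start with the operator $T_0$ that sends $f$ to the Wronskian in $z$ of $f,\theta_1,\dots,\theta_{k_0}$. For every series $\phi$, it annihilates $\theta_m(z)\phi(u)$ and sends $\phi(u)$ to $\Omega\,\phi(u)$.

Now treat the indices $b$ in turn. If $T$ is the current operator, the chain rule gives a finite expansion

$$T\big(C_b\,\phi(y^b)\big)=\sum_\gamma C_{b\gamma}\,(\partial^\gamma\phi)(y^b),$$

whose coefficients do not depend on $\phi$. Let $v$ be the field of Step 4 for $y^b$. It annihilates every $(\partial^\gamma\phi)(y^b)$. So, if $C_{b\gamma}\ne0$, the operator $v-(vC_{b\gamma})/C_{b\gamma}$ removes the term with index $\gamma$ and creates no new index. Multiplying $T$ on the left by finitely many such factors removes the whole expansion. Terms annihilated earlier remain annihilated.

By (8), the final $T$ annihilates every nonconstant monomial in $u$. It also annihilates constants, because the term coming from $J$ is $\phi(e)$ with $\phi$ arbitrary.

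On series in $u$ alone, $T$ acts as $\sum_\gamma\tau_\gamma\partial_u^\gamma$ with $\tau_\gamma\in\mathbb F$. The symbol of its highest-order part is

$$\Omega\prod_v\big(v^1\xi_1+\dots+v^d\xi_d\big),$$

where the product runs over the factors used. This is a nonzero polynomial in $\xi$, so some $\tau_\gamma$ is nonzero. Choose such a $\gamma$ with $|\gamma|$ minimal. Then $Tu^\gamma=\gamma!\,\tau_\gamma\ne0$, a contradiction. This proves the claim.

*Step 6: conclusion.* Multiply together the polynomials $Q$ obtained for all $i,j$ and $k_0\le k$, and take a common $\nu\ge1$. Membership in an ideal involves only finitely many generators. Hence, for some $N$ that also bounds the orders occurring in $Q$, there are polynomial identities

$$Q[\ell]\,\big(\Omega\,\partial_ze_i\,\partial_z\tilde u_j\big)^\nu=\sum_{|\gamma|\le N}H^{ij}_\gamma\,\partial^\gamma R,\qquad H^{ij}_\gamma\in\mathcal A. \tag{9}$$

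Substitute the actual Taylor coefficients of the two models. The right side vanishes by hypothesis. By (6), $Q[\ell]$, $\Omega$ and some $\partial_ze_i$ are nonzero. Thus $\partial_z\tilde u=0$ at the point.

Finally, $\tilde u$ is constant along the response curves of $\tilde M$, so its derivative at fixed $u$ is

$$\partial_z\tilde u=(D_w\tilde u)(V-\tilde V). \tag{10}$$

The matrix $D_w\tilde u$ is invertible, so $V=\tilde V$ at the point. ∎

**Proof of Proposition 1.**

At a fixed $u$, the map from $P$ to the derivatives of orders $1$ to $N$ of $\ell+e^{-|u|^2}P$ is affine and onto. The zero set of $Q$ has measure zero. So under either hypothesis, almost surely $Q[\ell](u)\ne0$ at every rational $u$. Each condition in (6) then defines a dense open set, and their intersection is dense. ∎

**Proof of Corollary 1.**

Theorem 1 and continuity give $V=\tilde V$ everywhere. By (10), $\tilde u$ does not change with $z$ at fixed $u$. For fixed $z$, the map $u\mapsto\tilde u$ is a diffeomorphism. ∎

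**Proof of Theorem 2.**

For any two models, the $l$-th component of $D\tilde r\,(V-\tilde V)$ is

$$\Delta_l(z,e)=\sum_na_n(z,e_n)\,\partial_n\Phi_l(e)-\tilde a_l\big(z,\Phi_l(e)\big). \tag{11}$$

Differentiate in $e_i$ and multiply by $\partial_j\Phi_l$. Then subtract the same expression with $i$ and $j$ exchanged. The terms in $\tilde a_l$ cancel, leaving

$$\partial_j\Phi_l\,\partial_i\Delta_l-\partial_i\Phi_l\,\partial_j\Delta_l=\partial_i\Phi_l\,\partial_j\Phi_l\,(a_i'-a_j')+\sum_n\rho_n(e)\,a_n, \tag{12}$$

where $\rho_n=\partial_j\Phi_l\,\partial_i\partial_n\Phi_l-\partial_i\Phi_l\,\partial_j\partial_n\Phi_l$ does not depend on $z$.

Corollary 1 gives $\Delta_l=0$. For $i\ne j$, separation then forces $\partial_i\Phi_l\,\partial_j\Phi_l=0$ on a dense set, and hence everywhere.

So the invertible matrix $D\Phi$ has exactly one nonzero entry in each row and column. Their positions are locally constant, and therefore constant on $\mathbb R^d$. This gives $\Phi_l=\varphi_l(e_{\pi(l)})$. Thus $\tilde u_l$ is a function of $(z,u_{\pi(l)})$, and by Corollary 1 it does not depend on $z$.

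Since $\partial_l\tilde r_l>0$, we have $\partial_lr_{\pi(l)}\ne0$. So either $\pi(l)=l$ or $M$ has the edge $W_l\to W_{\pi(l)}$. A nontrivial cycle of $\pi$ would be a directed cycle of $M$. If there is none, the two models differ only in the scales on which the errors are measured. ∎

**Proof that (a) and (b) imply separation.**

Under (a), $a_j=\sigma_j\partial_z(\mu_j/\sigma_j)+e_j\,\partial_z\log\sigma_j$ and $a_j'=\partial_z\log\sigma_j$. The claim follows from linear independence.

Under (b), suppose that separation fails for a pair $i,j$. It then fails on an open box. We may assume that $i$ satisfies the span condition. Fix all coordinates except $e_i$, and let $S$ be the span of $a_j'$ and the $a_n$ with $n\ne i$. Then $\dim S\le d$.

Modulo $S$, the derivative $a_i'$ is a multiple of $a_i$ at every $e_i$ in an interval. So, modulo $S$, $a_i$ either vanishes on that interval or has a constant direction on a subinterval. There it spans at most $d+1$ dimensions, a contradiction. ∎

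**Proof of Theorem 3.**

By Corollary 1 and (11),

$$\sum_j\partial_zf_j(z)\,\partial_j\Phi_l=\tilde a_l(z,\Phi_l).$$

The functions $\partial_zf_j$ are linearly independent. Evaluating at $d$ suitable values of $z$ therefore gives $\nabla\Phi_l=b(\Phi_l)$ for a smooth map $b:\mathbb R\to\mathbb R^d$. This map never vanishes, because $\Phi$ is a diffeomorphism.

The Hessian $b'b^{\mathsf T}$ is symmetric, so $b'$ is parallel to $b$, and $b$ has a constant direction $A_l$. Hence $\Phi_l=\varphi_l(A_l\cdot e)$, and the vectors $A_l$ are linearly independent. Finally, $\tilde a_l=\varphi_l'\sum_jA_{lj}\partial_zf_j$ is not identically zero. ∎

**Proof of Theorem 4.**

Restrict $\zeta$ to directions in which all $\theta_m$ and $\tilde\theta_m$ have derivative zero at $z$. These are at most $2k$ linear conditions, so the functions $a_j=a_j^\zeta$ still span at least $6d$ dimensions on every interval.

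Compute the derivative of the observed log density in direction $\zeta$ in each model. The continuity equation gives

$$\sum_j\big[a_j'(e_j)+A_j\,a_j(e_j)\big]=\sum_l\big[\tilde a_l'(\tilde e_l)+B_l\,\tilde a_l(\tilde e_l)\big]+\text{const}, \tag{13}$$

where $A_j=\partial_{e_j}\log p(e\mid z)$ and $B_l=\partial_{\tilde e_l}\log\tilde p(\tilde e\mid z)$ do not depend on $\zeta$.

Put $K_{jl}=\partial e_j/\partial\tilde e_l$. Suppose that at some point a row of $K$ has two nonzero entries, say $K_{1l}K_{1m}\ne0$ with $l\ne m$. On a short segment through that point along which only $e_1$ varies, consider the vector

$$G=\Big(a_1,a_1',a_1'';\ \ (a_j,a_j',a_j'',a_j''')_{j\ge2};\ \ (\tilde a_n,\tilde a_n')_{n\le d}\Big).$$

It has $6d-1$ entries, and those in the middle group are constant on the segment.

Differentiating (13) in $\tilde e_n$ expresses $\tilde a_n''$ linearly in $G$. Next, differentiate (13) in both $\tilde e_l$ and $\tilde e_m$. On the right, this produces no derivative of any $\tilde a_n$ beyond the first. On the left, it produces $K_{1l}K_{1m}a_1'''$ plus terms linear in $G$. So $a_1'''$ is also linear in $G$.

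Thus $G$ solves a linear system of ordinary differential equations whose coefficients are smooth and do not depend on $\zeta$. The functions $a_1$ therefore span at most $6d-1$ dimensions on the segment, a contradiction.

So each row of $K$ has exactly one nonzero entry at every point. We conclude as in Theorem 2. ∎

**Proof of Theorem 5.**

Let $F$ be the true distribution function. Kiefer (1961) shows that $P(\sqrt n\,\|F_n-F\|_\infty>x)\le Ce^{-x^2}$, with $C$ depending only on the dimension. So, almost surely, $\|F_n-F\|_\infty\le(\log n)/\sqrt n$ for all large $n$. This proves (i) when $Z$ is admissible.

If $Z$ is not admissible, it suffices to show that $F$ is not a uniform limit of distribution functions of admissible models in $\mathcal C$. Suppose it were. By the Arzelà–Ascoli theorem, the defining functions of a subsequence converge with all derivatives on compact sets.

The limit satisfies conditions 1 and 2, because the inverse maps converge too. Its density gives each bounded box the true probability, so it is a model equivalent to $M$. Exclusion passes to the limit, and so does independence, by Scheffé's lemma. This contradicts Theorem 2.

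For (ii) we use the following interpolation fact. If functions on a box are $O(\varepsilon)$ and each of their derivatives is uniformly bounded, then each derivative is $O(\varepsilon^{1/2})$.

We have $\|\hat F-F\|_\infty=O(n^{-1/3})$. Apply the interpolation fact to the difference of the probabilities of bounded boxes with one fixed corner. It shows that the two densities, and all their derivatives, differ locally by $O(n^{-1/6})$. Hence the derivatives of $R$ are $O(n^{-1/6})$.

The coefficients $H^{ij}_\gamma$ in (9) are locally bounded over $\mathcal C$. So (9) and (10) give $\hat V-V=O(n^{-1/(6\nu)})$ uniformly near each regular point. A second interpolation shows that the first derivatives of $\Delta_l$ are $O(n^{-\kappa})$ there, with $\kappa=1/(12\nu)$.

The separation condition holds on a dense open set of $e$. Indeed, the dimensions of the two spans that it compares are bounded and lower semicontinuous, and hence locally constant on a dense open set. Also, by the Baire category theorem, there is a residual set of $e$ for which the regular values of $z$ are dense.

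Take $e$ in the intersection of these sets, over all pairs $i\ne j$. For each pair, some finite combination of evaluations at regular values of $z$ annihilates every $a_n$ and gives the value $1$ to $a_i'-a_j'$. Applying it to (12) yields $\partial_i\Phi_l\,\partial_j\Phi_l=O(n^{-\kappa})$. ∎
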